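# Smoothing from the Inside: Faster MAP Relaxations with Dynamic-Programming Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) relaxations for MAP inference often contain global factors that are given by dynamic programs, such as parsers, taggers and cardinality potentials. For binary variables, subgradient and Frank-Wolfe methods reach accuracy $\epsilon$ per variable–factor pair with $O(1/\epsilon^2)$ passes over these programs. Smoothing promises a $1/\epsilon$ rate, but its constant grows with the number of variables $n$.

We determine when this promise can be kept, for factors whose score changes by a bounded amount when one variable changes. First, no separable smoothing over configurations keeps it. An algorithm that evaluates soft-max, $L_2$-max or any other such smoothing to polynomial precision needs $\Omega(\min\{1/\epsilon^2,\,n/\log n\})$ evaluations in the worst case, even when the relaxation is tight. Second, a smoothing placed inside the dynamic program does keep it. For programs of any depth, total size $N$ and polynomially bounded scores, a randomized algorithm solves the relaxation in time $N^{1+o(1)}/\epsilon$ for any inverse-polynomial $\epsilon$. It uses $\tilde O(1/\epsilon)$ rounds of message passing, and we prove that this is optimal up to logarithmic factors when $n$ is large.

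## 1 Introduction

Dual decomposition solves the LP relaxation of a MAP problem by letting its factors negotiate over their shared variables. One of its main attractions is that a factor may involve all of the variables, provided that it can be maximized efficiently. Usually this is done by a dynamic program, and running these programs dominates the cost of inference.

For small factors, smoothing the dual and applying an accelerated gradient method improves the rate from $1/\epsilon^2$ to $1/\epsilon$. Global factors are more difficult. The soft-max of a factor on $n$ variables has both bias and curvature proportional to $n$, so the accelerated rate becomes $\sqrt n/\epsilon$. Meshi, Mahdavi and Schwing [1] proposed an $L_2$ smoothing whose bias does not grow with the scope. For their global cardinality factor, however, they fell back on a Frank-Wolfe (FW) algorithm with soft constraints, which has the slower rate. They closed by asking for other smoothing techniques and by pointing to natural language processing, where global factors are common. This leaves a basic question: can global factors have the fast rate at about the cost of one run of their dynamic program per iteration?

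We answer this question in two parts. The first part is negative. Soft-max and $L_2$-max both apply a separable regularizer to the distribution over a factor's configurations. We prove that no regularizer of this kind improves on plain maximization by more than logarithmic factors in the worst case. This holds even if the smoothed factor is evaluated for free to polynomial precision, and even if the algorithm picks a new regularizer at every step.

The second part is positive. We cut every derivation of a dynamic program into paths, and tie the paths together by soft constraints. Cutting along heavy paths keeps the total weight of these constraints within a logarithmic factor of the scope size. What remains is a network flow problem, which can be smoothed and solved in almost linear time. The resulting algorithm has rate $\tilde O(1/\epsilon)$, with only logarithmic dependence on scope sizes, label counts and the depth of the programs. Finally, we show that its number of rounds cannot be improved by more than logarithmic factors, whatever computation the factors perform.

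## 2 Related Work

Dual decomposition with subgradient steps is due to Komodakis et al. [2], and Rush et al. [3] applied it to combinations of dynamic programs. Accelerated methods for the soft-max dual [4, 5] build on Nesterov's smoothing [6]. Other regularizers have been applied to the distribution over configurations [1, 7] and to the individual maximizations of a dynamic program [8].

AD³ [9], SparseMAP [10] and the method of Kolmogorov and Pock [11] place a quadratic term on the marginals instead. For a general factor they solve each subproblem by repeated maximization. In Section 4.2 each subproblem takes almost linear time. Our soft constraints use an $\ell_1$ penalty, as in Belanger et al. [12].

Lower bounds are known for subgradient and linear optimization oracles [13, 14, 15] and for proximal oracles [16]. We borrow from [13] the idea of hiding the answer behind many random linear pieces. That construction alone does not handle smoothing, since one evaluation at high temperature reveals the average of all the pieces. Our round bound is a reduction from pointer chasing [17]. Related bounds for restricted classes of distributed algorithms appear in [18].

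Our algorithm uses the polyhedral description of dynamic programs [19], heavy paths [20], Sherman's area-convex regularizer [21, 22], optimistic updates [23], and the convex flow solver of Chen et al. [24]. The closest earlier algorithm is that of Chen, Graur and Sidford [25], who combine area convexity with convex flow solvers to approximate multi-commodity flows at rate $1/\epsilon$. Chain-structured programs are flow problems, but branching programs such as parsers are not. Our new step is to reduce them to flows with only a logarithmic loss.

## 3 Problem Formulation

Consider variables $x_1,\dots,x_n$ with finite label sets $X_i$, each occurring in some factor. A factor $\theta_r$ has a scope $r\subseteq\{1,\dots,n\}$, and $m=\sum_r|r|$ counts the variable–factor pairs. The LP relaxation is

$$g^*=\max_\mu\ \sum_r\mu_r^\top\theta_r\qquad\text{s.t.}\quad \mu_{r,i}=\mu_i\quad\forall r,\ i\in r. \tag{1}$$

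Here $\mu_r$ and $\mu_i$ are distributions, and $\mu_{r,i}$ is the marginal of $\mu_r$ on $x_i$. The dual minimizes

$$g(\delta)=\sum_r\max_{x_r}\Big(\theta_r(x_r)-\sum_{i\in r}\delta_{ri}(x_i)\Big)+\sum_i\max_{x_i}\sum_{r\ni i}\delta_{ri}(x_i). \tag{2}$$

We also use a soft-constrained primal, in which the distributions need not agree:

$$f_\lambda(\mu)=\sum_r\mu_r^\top\theta_r-\lambda\sum_{r,\,i\in r}\|\mu_{r,i}-\mu_i\|_1. \tag{3}$$

Weak duality gives $f_\lambda(\mu)\le g(\delta)$ whenever $\|\delta\|_\infty\le\lambda$.

A factor is *$L$-Lipschitz* if changing one variable changes its score by at most $L$. When all factors are $L$-Lipschitz, softening loses nothing (see Appendix A):

$$\max_\mu f_L(\mu)=g^*. \tag{4}$$

The score of a labeling then ranges over an interval of length at most $Lm$. Accordingly, *accuracy $\epsilon$* means additive error $\epsilon Lm$.

A *dynamic program* for $\theta_r$ is an acyclic system of states. Each state $v$ has a nonempty scope of size $k_v$, and the root has scope $r$. Each state has scored rules of three possible kinds:

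- A *leaf rule* assigns a label to the only variable in the scope of $v$.
- A *unary rule* has one child with the same scope as $v$.
- A *binary rule* has two children whose scopes partition that of $v$.

A derivation picks a rule at the root and continues recursively at its children. The value $\theta_r(x_r)$ is the largest total score of a derivation that produces $x_r$, or $-\infty$ if there is none. We discard states that occur in no derivation. This format covers Viterbi and chart-parsing recursions, junction trees, cardinality and pattern potentials, and explicit tables. The input size $N$ is the total number of rules plus $\sum_{r,\,i\in r}|X_i|$.

## 4 Smoothing Global Factors

We first study smoothing over the configurations of a factor (Section 4.1), and then smoothing inside its dynamic program (Section 4.2). Section 4.3 bounds the number of rounds that any method needs.

### 4.1 Smoothing over Configurations

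Let $\theta$ be a factor on $\{\pm1\}^n$, and let $s(x)=\theta(x)+u^\top x$ be a reparameterization. Any continuous, strictly convex $\omega:[0,1]\to\mathbb R$ defines a *separable smoothing*

$$\max_{\pi}\ \sum_x\big(\pi(x)s(x)-\omega(\pi(x))\big), \tag{5}$$

where $\pi$ ranges over distributions. Soft-max is the case $\omega(t)=\gamma t\log t$, and $L_2$-max is the case $\omega(t)=\gamma t^2/2$. Plain maximization is the limit $\gamma\to0$.

A *$B$-bit smoothing oracle* receives any pair $(u,\omega)$. It returns the value of Eq. (5) within $2^{-B}$, and the entire optimal distribution within $\ell_1$ distance $2^{-B}$. It therefore supplies gradients, higher moments and samples. An algorithm must be correct for all answers within these tolerances. Its own computation is unrestricted.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for every multiple $n$ of $n_0$, every $\epsilon\in(0,1)$ and every $B\ge1$. Consider $2$-Lipschitz models on $n$ binary variables that consist of known attractive Potts edges and one global factor, accessed through a $B$-bit smoothing oracle. A randomized algorithm that estimates $g^*$ to accuracy $\epsilon$ with probability $2/3$ needs, in the worst case, at least*

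$$c\,\min\Big\{\frac1{\epsilon^2},\ \frac n{B+\log n}\Big\}-1$$

*queries. This remains true if the relaxation is tight and the global factor has a dynamic program of polynomial size.*

The proof is in Appendix B. The hard factor contains many secret patterns and one background pattern with high entropy. With strong smoothing the background drowns out the secret patterns. With weak smoothing a query exposes only a constant number of them on average. No choice of $u$ and $\omega$ escapes both effects.

For $B=O(\log n)$ the bound is tight up to logarithmic factors. With exact maximization alone, the subgradient method needs $O(1/\epsilon^2)$ calls on these models, and cutting-plane methods need $O(n\log(1/\epsilon))$ [13]. The accelerated soft-max rate $\sqrt n/\epsilon$ is the geometric mean of $1/\epsilon^2$ and $n$, so it never beats both.

### 4.2 Smoothing inside the Dynamic Program

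Theorem 1 does not apply to an algorithm that reads the rules of the program, and such an algorithm can do better.

**Theorem 2.** *Let the factors be given by dynamic programs of total size $N$, and let $\lambda>0$ and $\epsilon\in(0,1)$. Assume that $1/\epsilon$ and the absolute rule scores divided by $\lambda$ are at most $N^{O(1)}$. A randomized algorithm computes with high probability, in time $N^{1+o(1)}/\epsilon$, a pair $(\mu,\delta)$ with $\|\delta\|_\infty\le\lambda$ and*

$$g(\delta)-f_\lambda(\mu)\le\epsilon\lambda m.$$

*It can be run in $O(\epsilon^{-1}\log^3N)$ rounds, in each of which a factor exchanges $O(\log N)$ bits per label with each of its variables. If the factors are $L$-Lipschitz and $\lambda=L$, then $g(\delta)\le g^*+\epsilon Lm$.*

The gap guarantee allows hard constraints inside the factors. Each $\mu_r$ is returned as a sampler of derivations. For $\epsilon=n^{-1/2}$ and programs of polynomial size, the running time equals that of $n^{1/2+o(1)}$ passes over the programs. In contrast, Theorem 1 requires $\Omega(n/\log n)$ evaluations.

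Rescale so that $\lambda=1$. Let $V_v$ be the best score of a derivation from $v$. Replace the score of each rule $e$ at $v$ by

$$c_e=\text{score}(e)+\sum_{v'\text{ child of }e}V_{v'}-V_v\le0.$$

A derivation then scores $V_{\text{root}}+\sum_ec_e$. Let $V_0$ be the sum of $V_{\text{root}}$ over all factors.

Call the child of a binary rule with the larger scope *heavy*, breaking ties arbitrarily, and call the other child *light*. The child of a unary rule is heavy. We build a flow network for each factor $r$:

- Each rule is an arc from its state to its heavy child, or to a sink if it is a leaf rule.
- A source has an *entry arc* into every state.
- The root supplies one unit, the source supplies $|r|-1$ units, and the sink absorbs $|r|$ units.

A derivation is an integral flow whose entry arcs lead to its light children.

Let $z$ collect the rule flows $z_e$, the entry flows $z_v$, and a distribution $(z_{ia})_{a\in X_i}$ for each variable. Denote the set of all such $z$ by $Z$. The constraints that $Z$ omits are the vanishing of

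$$\rho_v(z)=z_v-\sum_{e:\ v\text{ is the light child of }e}z_e,\qquad \rho_{ria}(z)=z_{ia}-\sum_{e\text{ in }r:\ e\text{ sets }x_i=a}z_e.$$

We enforce both softly, giving weight $k_v$ to the first:

$$\mathcal L(z,u)=V_0+c^\top z+\sum_{r,i,a}\delta_{ri}(a)\rho_{ria}(z)+\sum_vk_v\xi_v\rho_v(z)\ =:\ V_0+c^\top z+u^\top Az. \tag{6}$$

The dual vector $u=(\delta,\xi)$ ranges over the box $U=\{u:\|u\|_\infty\le1\}$. Write $w_e=\sum_j|A_{je}|$, where $e$ now ranges over all coordinates of $z$. The next lemma is proved in Appendix C.

**Lemma 3.**

*(a) For every $u\in U$ there is a $0/1$ vector $z\in Z$ with $\mathcal L(z,u)=g(\delta)$ and $w^\top z\le2m(1+\log_2n)$.*

*(b) From every $z\in Z$ one can compute, in linear time, a $\mu$ with $f_1(\mu)\ge\min_{u\in U}\mathcal L(z,u)$.*

Part (a) is where heavy paths matter. Softening the constraints at all children would give weight up to $m$ times the depth of the program.

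**Optimization** We regularize Eq. (6) with a version of Sherman's function [21]:

$$R(z,u)=16\sum_{j,e}|A_{je}|\,z_e\big(u_j^2+5\log(N^2z_e)\big). \tag{7}$$

As in the smooth and strongly convex objectives of [1], both sides are regularized. Here the quadratic term on a dual variable is weighted by the flow that it currently prices. A program has many states, but each derivation pays only for those that it visits.

Let $G(z,u)=(-c-A^\top u,\ Az)$.

---

**Algorithm 1** Heavy-path smoothing

1: Set $p_0=(0,0)$ and $T=\Theta(\epsilon^{-1}\log^2N)$.
2: **for** $t=1,\dots,T$ **do**
3: &emsp;Let $F_t(p)=R(p)+\big\langle G(p_{t-1})+\sum_{s=1}^{t-1}G(p_s),\,p\big\rangle$.
4: &emsp;Minimize $F_t$ alternately over $u\in U$ and $z\in Z$, $O(\log N)$ times each.
5: &emsp;Call the result $p_t=(z_t,u_t)$.
6: **end for**
7: Return $\delta$ from the average of the $u_t$, and $\mu$ from the average of the $z_t$ using Lemma 3(b).

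---

The minimization over $u$ is a clipped quadratic in each coordinate. The minimization over $z$ splits into a soft-max at each variable and an entropy-regularized flow problem at each factor. Appendix D proves the convergence rate and completes the proof of Theorem 2.

### 4.3 The Number of Rounds

One might hope that a more expensive subproblem would give a faster rate still. We rule this out by dividing the factors between two parties with unlimited computing power (see Appendix E).

**Theorem 4.** *Let $\epsilon\le1/100$ and $k=\lfloor1/(11\epsilon)\rfloor$. Let $M$ be even, and let $n\ge C\epsilon^{-3}\log M$ be a multiple of $k$, where $C$ is an absolute constant. Consider $2$-Lipschitz models on $n$ binary variables with $m=2n$ and size $N=O(Mn)$, whose factors are divided between two parties. A randomized protocol that uses at most $k-2$ messages and estimates $g^*$ to accuracy $\epsilon$ with probability $2/3$ must send $\Omega(M/k^2-k\log M)$ bits in the worst case.*

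Taking $M=n^{10}$ shows that messages of $\tilde O(m)$ bits require $\Omega(1/\epsilon)$ rounds. Table 1 summarizes the results.

| Access to the factors | Cost of accuracy $\epsilon$ | Source |
|---|---|---|
| Maximization (subgradient, FW) | $O(1/\epsilon^2)$ passes | standard analysis of [1, 2] |
| Accelerated soft-max | $O(\sqrt n/\epsilon)$ passes | standard analysis of [4, 5] |
| Any separable smoothing, $O(\log n)$ bits | $\Omega(\min\{1/\epsilon^2,\ n/\log n\})$ evaluations | Theorem 1 |
| Heavy-path smoothing | time of $N^{o(1)}/\epsilon$ passes; $\tilde O(1/\epsilon)$ rounds | Theorem 2 |
| Any subproblem, $\tilde O(m)$-bit messages | $\Omega(1/\epsilon)$ rounds for large $n$ | Theorem 4 |

Table 1: Rates for Lipschitz dynamic-programming factors on binary variables.

## 5 Conclusion

We showed that the benefit of smoothing a global factor depends on where the smoothing is applied. Separable regularizers on configurations give no polynomial improvement over maximization in the worst case. A regularizer on the heavy paths of a dynamic program gives the $1/\epsilon$ rate at almost linear cost per iteration.

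Our results are theoretical. The flow solver that we use is not yet practical, and the lower bounds do not predict behavior on typical instances. Theorem 1 also does not cover oracles with infinite precision. A natural next step is a simple solver for the flow problems in Algorithm 1, whose networks are acyclic and never change.

# Supplementary Material

## A Soft Constraints for Lipschitz Factors

Every feasible point of Eq. (1) has zero penalty, so $\max f_L\ge g^*$.

Conversely, take any $\mu$ and sample $x_r\sim\mu_r$. Pass each coordinate through an optimal coupling of $\mu_{r,i}$ with $\mu_i$. The resulting distributions are feasible for Eq. (1). Coordinate $i$ changes with probability $\frac12\|\mu_{r,i}-\mu_i\|_1$, and each change costs at most $L$. Hence $g^*\ge f_L(\mu)$. ∎

## B The Lower Bound for Separable Smoothing

### B.1 The models

Split the variables into $x\in\{\pm1\}^d$ and $y\in\{\pm1\}^k$, with $d$ even and $k=10^6d$. Pair up the coordinates of $x$, and give each pair $\{i,i'\}$ the Potts factor $-|x_i-x_{i'}|$.

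Let $T$ be the largest odd integer at most $c_1\min\{\epsilon^{-2},\,n/(B+\log n)\}$, for a small absolute constant $c_1$. We may assume $T\ge100$, since otherwise the theorem is trivial. Set

$$\alpha=\frac d{10\sqrt T},\qquad \kappa=\frac{15000\,\alpha}k,\qquad \phi(t)=\kappa t+\Big(t-\frac k{100}\Big)_+.$$

The global factor is $\theta=\max\{h_0,h_*,h_1,\dots,h_T\}$, where

$$h_0=\Big|\sum_ix_i\Big|-d-3\alpha,\qquad h_j=b_j+v_j^\top x-d-\phi(\operatorname{dist}(y,w_j))\quad(j\ne0),$$

and dist is Hamming distance. The parameters are drawn independently:

- Each $w_j$, including $w_*$, is uniform in $\{\pm1\}^k$.
- For $1\le j\le T$, the vector $v_j$ is uniform among sign vectors that take opposite values on each pair, and $b_j$ is uniform in $[0,\alpha]$.
- The vector $v_*$ is uniform among sign vectors that take equal values on each pair, and $b_*$ is uniform in $\{-\alpha,-2\alpha\}$.

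All factors are $2$-Lipschitz, and $m\le2n$. A dynamic program of size $O(Tn^2)$ computes $\theta$ by choosing a pattern and then tracking the distance.

**Lemma 5.** *With probability at least $0.99$, the relaxation is tight and $g^*=b_*$.*

*Proof.* The labeling $(v_*,w_*)$ scores at least $b_*$.

For the upper bound, let $u=-\operatorname{sign}(\sum_{j=1}^Tv_j)$, which takes opposite values on each pair. The Potts factors sum to at most $u^\top x$. Taking expectations under a feasible $\mu$ gives $g^*\le\max_{x,y}(\theta+u^\top x)$.

In this maximum, $h_0$ contributes $-3\alpha$, $h_*$ contributes $b_*$, and $h_j$ contributes $b_j+v_j^\top u$. By Khintchine's inequality, $\mathbb E\,v_j^\top u\le-d/\sqrt{2T}\le-7\alpha$. The pairs are independent. So Hoeffding's inequality gives $v_j^\top u\le-6\alpha$ for all $1\le j\le T$, except with probability $Te^{-\Omega(d/T)}\le0.01$. ∎

For small $c_1$ we have $\epsilon Lm\le4\epsilon n<\alpha/2$. An estimate of accuracy $\epsilon$ therefore determines $b_*$.

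### B.2 Counting configurations

Fix a query vector $u=(u^x,u^y)$, and write $s_j=h_j+u^\top(x,y)$. Let $N_0(\tau)$ count the configurations with $s_0\ge\tau$. For $j\ne0$, let $N_j(\tau)$ count those with $s_j\ge\tau$ in the set

$$\mathcal B_j=\{(x,y):\operatorname{dist}(y,w_j)\le k/50\}.$$

Outside $\mathcal B_j$ we have $h_j\le h_0$. The entropy bound on Hamming balls gives $|\mathcal B_j|\le2^{0.15k}$.

Let $E$ be the mean of $\|v_j+u^x\|_1-d$, which is the same for all $j\ne0$. Let $q_i(w)$ be the $2^i$-th largest value of $(u^y)^\top y-\phi(\operatorname{dist}(y,w))$ over $y$. Call pattern $j\ne0$ *typical* for $u$ if three conditions hold:

1. $\|v_j+u^x\|_1-d$ is within $\alpha/10$ of $E$.
2. $w_j$ disagrees with $\operatorname{sign}(u^y)$ in at least $0.47k$ coordinates, where $\operatorname{sign}(0)=1$.
3. For all $0\le i\le k$, $q_i(w_j)$ is within $\alpha/10$ of its mean.

Changing one coordinate of $v_j$ or $w_j$ changes each of these quantities by at most $2$, however large $u$ is. By McDiarmid's inequality, a pattern that is independent of $u$ is typical except with probability $O(k)e^{-\Omega(d/T)}$.

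**Lemma 6.** *If $j\in\{1,\dots,T\}$ and $*$ are typical, then for all $\tau$ and all integers $1\le\ell\le k/1000$,*

$$N_j(\tau)\le2^{-\ell}\big(N_0(\tau)+N_j(\tau-2\kappa\ell)\big), \tag{8}$$

$$N_*(\tau)\le2^{-\ell}N_0(\tau)+N_j(\tau). \tag{9}$$

*Proof.* Call the $k/4$ coordinates with the smallest $|u^y_i|$ *weak*. Let $S_1$ be the sum of these magnitudes and $\eta$ the largest of them. Put $S=\|u^y\|_1$ and

$$\tau_0=E-3\alpha+S-2S_1.$$

The quantities $\|u^x\pm\mathbf 1\|_1-d$ have average $E$. So the best $x$ contributes at least $E-3\alpha$ to $s_0$. Let $y$ follow $\operatorname{sign}(u^y)$ except on an arbitrary set of weak coordinates. This gives $N_0(\tau_0)\ge2^{k/4}$. Both inequalities follow for $\tau\le\tau_0$ from the size of $\mathcal B_j$ and $\mathcal B_*$.

Assume from now on that $\tau>\tau_0$. The $x$-part of $s_j$ or $s_*$, including its offset, is at most $E+1.1\alpha$.

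*Case 1: $\eta\ge20\alpha/k$.* In $\mathcal B_j$ the vector $y$ disagrees with $\operatorname{sign}(u^y)$ in at least $0.45k$ coordinates. Hence

$$(u^y)^\top y\le S-2(S_1+0.2k\eta)\le S-2S_1-8\alpha.$$

So $s_j<\tau_0$ on $\mathcal B_j$, and $N_j(\tau)=0$. The same argument gives $N_*(\tau)=0$.

*Case 2: $\eta<20\alpha/k$.* Now $2S_1\le10\alpha$. Every configuration with $s_j\ge\tau_0$ has $\phi(\operatorname{dist}(y,w_j))\le15\alpha$, and therefore $\operatorname{dist}(y,w_j)\le k/1000$.

Take a configuration with $s_j\ge\tau$. It agrees with $w_j$ on at least $k/5$ weak coordinates. Flipping any $\ell$ of them lowers $s_j$ by at most $\ell(\kappa+2\eta)\le2\kappa\ell$, and keeps the distance at most $k/500$. Each result arises from at most $\binom{k/500}{\ell}$ starting points. Since $\binom{k/5}{\ell}\ge2^\ell\binom{k/500}{\ell}$, we obtain

$$N_j(\tau)\le2^{-\ell}N_j(\tau-2\kappa\ell). \tag{10}$$

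This proves Eq. (8).

For Eq. (9), suppose $N_*(\tau)>0$. Let $M_j$ and $M_*$ be the maxima of the $x$-parts of $s_j$ and $s_*$, including offsets. Typicality gives $M_j\ge M_*+0.8\alpha$. Choose $i$ so that the number of vectors $y$ whose part of $s_*$ is at least $\tau-M_*$ lies in $[2^i,2^{i+1})$. Then

$$N_*(\tau)\le2^{d+i+1},\qquad q_i(w_j)\ge q_i(w_*)-0.2\alpha\ge\tau-M_*-0.2\alpha.$$

Thus at least $2^i$ configurations have $s_j\ge\tau+0.6\alpha$, and they lie in $\mathcal B_j$. Apply Eq. (10) at level $\tau+0.6\alpha$ with $\ell=d+1$, noting that $2\kappa(d+1)\le0.6\alpha$. This gives

$$N_*(\tau)\le2^{d+1}N_j(\tau+0.6\alpha)\le N_j(\tau).\qquad∎$$

### B.3 Simulating the oracle

Given $\omega$, define $\psi(t)=\arg\max_{a\in[0,1]}(at-\omega(a))$. This function is continuous and nondecreasing, with limits $0$ and $1$. The optimizer of Eq. (5) is $\pi=\psi(s-\tau)$, for any $\tau$ that makes its total mass one.

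Let $Z_j(\tau)$ be the sum of $\psi(s_j-\tau)$ over $\mathcal B_j$, or over all configurations if $j=0$. Then $Z_j(\tau)=\int N_j(\tau+t)\,d\psi(t)$. Therefore Eqs. (8) and (9) also hold with $Z$ in place of $N$.

Define the *level* of pattern $j$ as $\tau_j=\inf\{\tau:Z_j(\tau)\le1\}$. For a fixed query it is finite, and it equals $b_j$ plus a quantity that does not depend on $b_j$.

Set $\ell=\lceil B+\log_2(20nT)\rceil$ and $W=2\kappa\ell$. For small $c_1$ we have $\ell\le k/1000$ and $TW\le\alpha$.

The simulator keeps a set $J$ of hidden patterns, initially $\{1,\dots,T\}$. It handles each query in two steps:

1. It removes from $J$ every pattern whose level is within $W$ of the highest level in $J$.
2. It answers exactly for the factor $\max\big(h_0,\ \max_{j\in\{1,\dots,T\}\setminus J}h_j\big)$.

It never uses $h_*$. Run an algorithm with at most $Q\le T/100$ queries against this simulator.

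*Few patterns are removed.* Fix $j$, and consider a second run, with the same coins, in which pattern $j$ does not exist. While $j$ stays in $J$ it affects neither the removals nor the answers. So the two runs issue the same queries, up to and including the query that removes $j$. The queries and levels of the second run are independent of $(v_j,w_j,b_j)$.

At a given query, $j$ can be removed without having the strictly highest level only if $b_j$ falls in an interval of length $W$. This interval is determined by the second run and $(v_j,w_j)$, so the event has probability at most $W/\alpha$. The expected number of removals is thus at most $Q(1+TW/\alpha)\le T/50$. By Markov's inequality, $J$ remains nonempty with probability at least $0.98$.

The same comparison and a union bound show that, with probability at least $0.99$, every pattern is typical for every query at which it is still hidden. This includes $*$.

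*The answers are valid.* Assume both events, and fix a query. Let $s$ be the true reparameterized factor, with optimizer $\pi=\psi(s-\tau)$. Let $s'\le s$ be the simulated one.

Since $s\ge s_j$, we have $Z_j(\tau)\le1$ for all $j$. In particular, $\tau$ is at least every level. Each $j$ that remains in $J$ therefore has $\tau_j<\tau-W$, so $Z_j(\tau-W)\le1$. Eq. (8) gives $Z_j(\tau)\le2\cdot2^{-\ell}$. Since $J$ is nonempty, Eq. (9) gives $Z_*(\tau)\le3\cdot2^{-\ell}$.

Let $H=\{s>s'\}$. At each point of $H$, some $j\in J\cup\{*\}$ has $s=s_j>s_0$, so the point lies in $\mathcal B_j$. Hence

$$\pi(H)\le(2T+3)2^{-\ell}.$$

The simulated optimizer $\pi'$ has a threshold $\tau'\le\tau$. So $\pi'\ge\pi$ outside $H$, and $\|\pi-\pi'\|_1\le2\pi(H)$. Also $0\le s-s'\le2d$, so the two values of Eq. (5) differ by at most $2d\,\pi(H)$. Both errors are at most $2^{-B}$.

Finally, define an oracle that gives the simulated answer when it is valid, and the exact answer otherwise. With probability at least $0.96$, the algorithm sees only simulated answers and the conclusion of Lemma 5 holds. The simulated run is independent of $b_*$. The algorithm therefore succeeds with probability at most $0.54<2/3$, which proves Theorem 1. ∎

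## C From Dynamic Programs to Flows

We prove Lemma 3.

**Part (a).** For each factor take a derivation that attains the maximum in Eq. (2), and for each variable take a maximizing label. A derivation visits each state at most once and has $|r|-1$ binary rules. We obtain a $0/1$ vector $z\in Z$ with all $\rho_v(z)=0$, and so $\mathcal L(z,u)=g(\delta)$.

The rows $\rho_{ria}$ contribute $2m$ to $w^\top z$. The other rows contribute $2k_v$ for each light child $v$ in the derivations. A light child has at most half the scope of its parent. Each variable of factor $r$ therefore lies in at most $\log_2|r|$ of these scopes. The total is at most $2m(1+\log_2n)$.

**Part (b).** Set $\mu_i(a)=z_{ia}$, and fix a factor $r$. Define

$$O_v=\sum_{e\text{ at }v}z_e,\qquad I_v(z)=\mathbb 1\{v\text{ is the root}\}+\sum_{e:\ v\text{ child of }e}z_e.$$

Flow conservation says that $O_v=I_v(z)+\rho_v$.

We sample a derivation from the top down, starting at the root in *guided* mode. Let $P_v$ be the probability of reaching $v$ in guided mode. At such a state:

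- Choose rule $e$ with probability $z_e/\max\{P_v,O_v\}$, and continue at its children in guided mode.
- With the remaining probability, complete $v$ by a best derivation, all of whose rules have $c_e=0$.

The numbers $P_v$ are computed in topological order. Let $\mu_r$ be the distribution of the sampled labeling.

Let $z'_e$ be the probability that rule $e$ is chosen in guided mode. Then $z'_e\le z_e$ and $P_v=I_v(z')\le I_v(z)$. Since $c\le0$,

$$\mu_r^\top\theta_r\ge V_{\text{root}}+\sum_ec_ez'_e\ge V_{\text{root}}+\sum_ec_ez_e.$$

It remains to compare the marginals with the leaf flows. A completion occurs at $v$ with probability $(P_v-O_v)_+\le(-\rho_v)_+$, and it produces $k_v$ leaves. So completions add at most $\sum_vk_v(-\rho_v)_+$ leaf mass.

For the missing mass, put $D_e=z_e-z'_e\ge0$. Then

$$\sum_{e\text{ at }v}D_e=(O_v-P_v)_+\le(\rho_v)_++\sum_{e:\ v\text{ child of }e}D_e.$$

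Multiply by $k_v$ and sum over $v$. The scope sizes of a rule's children add up to that of its state, so all rules other than leaf rules cancel. This leaves $\sum_{e\text{ leaf}}D_e\le\sum_vk_v(\rho_v)_+$.

The marginals of $\mu_r$ thus differ from the leaf flows by at most $\sum_vk_v|\rho_v|$ in total $\ell_1$ distance. Summing over the factors,

$$f_1(\mu)\ge V_0+c^\top z-\sum_{r,i,a}|\rho_{ria}|-\sum_vk_v|\rho_v|=\min_{u\in U}\mathcal L(z,u).\qquad∎$$

## D Convergence Rate of Algorithm 1

The analysis adapts area convexity [21, 22]. We give it in full, since our domain is a flow polytope and our steps are inexact.

### D.1 Two inequalities

For points $p=(z,u)$ and $p'=(z',u')$ with $z,z'\ge0$ and $u,u'\in U$, define

$$\Delta(p,p')=\sum_{j,e}|A_{je}|\left(\frac{(z_e-z'_e)^2}{z_e+z'_e}+\frac{z_e+z'_e}4(u_j-u'_j)^2\right),$$

where $0/0=0$. We claim that

$$R(p)+R(p')-2R\Big(\frac{p+p'}2\Big)\ge8\Delta(p,p'), \tag{11}$$

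$$|\langle G(p')-G(p),\,p''-p'\rangle|\le4\Delta(p,p')+4\Delta(p',p''). \tag{12}$$

Both can be checked separately for each entry of $A$.

For Eq. (11), write the two values of $(z_e,u_j)$ as $(a\pm\sigma,\ b\pm\beta)$, where we may assume $a>0$. The average of $z_eu_j^2$ exceeds its midpoint value by

$$a\beta^2+2b\sigma\beta\ge\tfrac12a\beta^2-2\sigma^2/a.$$

The corresponding excess for $5z_e\log(N^2z_e)$ is at least $\frac52\sigma^2/a$. The sum is at least $\frac12(a\beta^2+\sigma^2/a)$, which is a quarter of the summand of $\Delta$. Multiplying by $2\cdot16$ gives Eq. (11).

For Eq. (12), let $(a,b)$, $(a',b')$, $(a'',b'')$ be the three values of $(z_e,u_j)$. It suffices to prove

$$|a-a'|\,|b''-b'|\le4\frac{(a-a')^2}{a+a'}+\frac{a'+a''}2(b''-b')^2,$$

and to add the same inequality with the first and third points exchanged.

- If $a>3a'$, the first term on the right is at least $2|a-a'|$, which is enough.
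- If $a\le3a'$, the left side is at most $2\frac{(a-a')^2}{a+a'}+\frac{a+a'}8(b''-b')^2$, and $\frac{a+a'}8\le\frac{a'}2$.

Now let $F$ be $R$ plus a linear function, and let $p$ minimize $F$ on $Z\times U$ within $\zeta$. The midpoint of $p$ and any feasible $p'$ has value at least $F(p)-\zeta$. So Eq. (11) gives

$$F(p')\ge F(p)-2\zeta+8\Delta(p,p'). \tag{13}$$

### D.2 The outer loop

Suppose that each $p_t$ minimizes $F_t$ within $\zeta=\epsilon/4$. Write $G_t=G(p_t)$ and

$$\Psi_t(p)=R(p)+\sum_{s=1}^{t-1}\langle G_s,p\rangle-4\Delta(p_{t-1},p).$$

Then $\Psi_{t+1}(p)=F_t(p)+\langle G_t-G_{t-1},p\rangle-4\Delta(p_t,p)$. Applying Eq. (13) and then Eq. (12), every feasible $p$ satisfies

$$\Psi_{t+1}(p)\ge\Psi_t(p_t)+\langle G_t,p_t\rangle-2\zeta.$$

By induction,

$$\sum_{t=1}^T\langle G_t,p_t-p\rangle\le R(p)-\Psi_1(p_1)+2\zeta T. \tag{14}$$

We have $\Delta(p_0,p)\le\frac54w^\top z$ and $\sum_ew_e\le3N^2$. Hence

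$$\Psi_1(p)\ge\sum_ew_e\big(80z_e\log(N^2z_e)-5z_e\big)\ge-80N^{-2}\sum_ew_e\ge-240.$$

Let $\bar z$ and $\bar u=(\bar\delta,\bar\xi)$ be the averages of the iterates. The left side of Eq. (14) equals $T(\mathcal L(z,\bar u)-\mathcal L(\bar z,u))$. Choose $z$ by applying Lemma 3(a) to $\bar u$, and choose $u$ to minimize $\mathcal L(\bar z,\cdot)$. Since $z$ is a $0/1$ vector,

$$R(p)\le16(1+10\log N)\,w^\top z=O(m\log^2N).$$

Lemma 3(b) now yields

$$g(\bar\delta)-f_1(\mu)\le\frac{O(m\log^2N)}T+\frac\epsilon2\le\epsilon m.$$

### D.3 The inner loop

Solve each alternating step within $\zeta'=\zeta/100$. Let $(z,u)$ be the point after a step in $u$. Let $(z^*,u^*)$ minimize $F=F_t$, and put $\Gamma=F(z,u)-F(z^*,u^*)$.

Let $(z',u')$ lie one eighth of the way from $(z,u)$ to $(z^*,u^*)$. By Eq. (11), $F$ is convex, so $F(z',u')\le F(z,u)-\Gamma/8$. Moreover,

$$\begin{aligned}F(z',u)-F(z',u')&=F(z,u)-F(z,u')+16\sum_{j,e}|A_{je}|(z'_e-z_e)(u_j^2-u_j'^2)\\&\le\zeta'+\tfrac12\sum_{j,e}|A_{je}|\,|z^*_e-z_e|\,|u^*_j-u_j|\\&\le\zeta'+\tfrac12\Delta\big((z,u),(z^*,u^*)\big)\ \le\ \zeta'+\Gamma/16.\end{aligned}$$

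The last step applies Eq. (13) at the exact minimizer.

One step in $z$ followed by one in $u$ therefore leaves a gap of at most $\frac{15}{16}\Gamma+3\zeta'$. The networks are acyclic, so all flows are at most $n$, and the initial gap is $N^{O(1)}$. After $O(\log N)$ alternations the gap is at most $\zeta$.

### D.4 Running time

We use the following result of Chen et al. [24, full version, Section 10].

**Theorem D.1.** *Consider a directed graph with $O(N)$ arcs, feasible demands, costs $c'_e$ and weights $w'_e\ge0$, all bounded by $N^{O(1)}$ in absolute value. For any constant $C$, a nonnegative flow that meets the demands and minimizes $\sum_e(c'_ez_e+w'_ez_e\log z_e)$ within $N^{-C}$ can be computed with high probability in time $N^{1+o(1)}$.*

For fixed $u$, the flow part of $F_t$ has exactly this form, with $w'_e=80w_e$. All other steps take nearly linear time. There are $O(\epsilon^{-1}\log^3N)$ steps in total, so the running time is $N^{1+o(1)}/\epsilon$.

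The flows of a factor and its variables $\xi_v$ are private to it. A step only needs to exchange $\delta_{ri}(a)$, $z_{ia}$ and the total leaf flow for each $(i,a)$. Rounding these numbers to $O(\log N)$ bits perturbs each subproblem by less than a small fraction of $\zeta'$, which the analysis tolerates. The claim for Lipschitz factors follows from Eq. (4). This proves Theorem 2. ∎

## E The Lower Bound on Rounds

We use the following theorem of Nisan and Wigderson [17]. Two parties each hold a function from $\{1,\dots,M\}$ to itself. Let $a_0=1$ and $a_t=P_t(a_{t-1})$, where $P_t$ alternates between the two functions. A randomized protocol with at most $k-2$ messages that finds the parity of $a_k$ with probability $2/3$ sends $\Omega(M/k^2-k\log M)$ bits.

Let $d=n/k$. By Hoeffding's inequality and the assumption on $n$, there are $v_1,\dots,v_M\in\{\pm1\}^d$ with $|v_a^\top v_b|\le d/(8k)$ for all $a\ne b$. Split the variables into blocks $x^1,\dots,x^k\in\{\pm1\}^d$, and define

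$$\begin{aligned}\theta_1&=v_{a_1}^\top x^1-d,\\ \theta_t&=\max_a\big(v_a^\top x^{t-1}+v_{P_t(a)}^\top x^t\big)-2d\qquad(2\le t\le k),\\ \theta_{k+1}&=\max_{a\text{ even}}v_a^\top x^k-d.\end{aligned}$$

Each factor is known to one of the parties, is $2$-Lipschitz, and has a dynamic program of size $O(Md)$. Also $m=2n$.

If $a_k$ is even, the labeling $x^t=v_{a_t}$ has score zero. All factors are nonpositive, so $g^*=0$.

Suppose that $a_k$ is odd, and put $\ell_t=v_{a_t}^\top x^t$. For every sign vector $x$ and all $a,b$,

$$|v_b^\top x-v_b^\top v_a|\le\|x-v_a\|_1=d-v_a^\top x.$$

Let $a$ be the maximizer in $\theta_t$. Applying this inequality in both blocks gives

$$\ell_{t-1}-\ell_t\le v_{a_{t-1}}^\top v_a-v_{a_t}^\top v_{P_t(a)}-\theta_t.$$

The difference of inner products is zero if $a=a_{t-1}$, and at most $d/(4k)$ otherwise. Treating the two end factors in the same way, we obtain

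$$\theta_1=\ell_1-d,\qquad\theta_t\le\ell_t-\ell_{t-1}+\frac d{4k},\qquad\theta_{k+1}\le-\ell_k+\frac d{8k}.$$

Each $\ell_t$ is linear, so all factors agree on its expectation under a feasible $\mu$. The bounds telescope, giving $g^*\le-3d/4$.

Finally, $\epsilon Lm=4\epsilon kd<3d/8$. An estimate of accuracy $\epsilon$ therefore determines the parity of $a_k$, which proves Theorem 4. ∎
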